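# On the identifiability of confounded causal graphs with non-smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few environments identify the causal graph of a model with arbitrary nonlinear mechanisms, provided that no common cause is hidden. We allow hidden confounders, in unknown number and entering the mechanisms nonlinearly. Suppose that the density of each noise term and confounder has a kink, a jump or a power singularity, as the Laplace, uniform and gamma densities do. We prove that, for generic smooth mechanisms and bounded confounders, a *single* observational distribution determines the whole graph: the edges between observed variables, the number of confounders, and the children of each. Smooth selection bias is allowed. The proof rests on an identifiability theorem for nonlinear independent component analysis (ICA) with more sources than observations. One auxiliary environment further identifies nonlinear causal effects at the singular noise values. In contrast, with Gaussian noise, one confounder defeats every finite collection of rescaled environments.

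## 1 Introduction

Causal discovery from observational data faces two obstacles: mechanisms have unknown form, and common causes go unmeasured. When both are present, conditional independence only determines an equivalence class of graphs (Spirtes et al., 2000). For two dependent variables, it cannot tell whether either causes the other.

The invariance principle removes the first obstacle. Montagna (2026) showed that two auxiliary environments with rescaled Gaussian noise identify the graph for arbitrary invertible mechanisms. His key observation is that the graph can be read from the Jacobian of the mixing function *at one point*. Montagna and Locatello (2026) then removed Gaussianity. Both results exclude hidden confounders. The first paper explains why its method cannot accommodate them: with more sources than observations, the mixing function has no inverse and the Hessian of the log-likelihood no longer factorizes.

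We show that the Jacobian at one point can still be recovered if the point is chosen differently. We look where every source density is *singular*, and call such a point a corner. Near its image, we probe the data with a rapidly oscillating test function. For almost every direction of oscillation, all source values away from the corner average out. What remains has the leading term of a *linear* ICA model, whose mixing matrix is the Jacobian at the corner.

Our main result is the following.

> For generic smooth mechanisms and non-smooth source densities, under a tail condition, one distribution identifies the entire causal graph, hidden confounders included (Theorem 2).

Moreover:

- We identify the columns of the Jacobian at the corners in nonlinear ICA with any number of sources (Theorem 1).
- We show that one auxiliary environment identifies the mechanisms at the corner values of the sources, as Taylor series, and globally if they are analytic. This environment is needed in general (Theorem 3).
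- We show that the Gaussian theory has no confounded counterpart, for any finite number of environments (Theorem 4).

**Main related works.** Singularities of source densities were used for identifiability by Barin-Pacela et al. (2024) and Manring and Huang (2026), in both cases for invertible mixing. For linear non-Gaussian models with confounders, the causal order is identified by Hoyer et al. (2008) and Salehkaleybar et al. (2020), and the graph by Yang et al. (2022). Appendix B gives a fuller comparison.

## 2 Preliminaries

### 2.1 Confounded causal models and overcomplete ICA

We observe $d\ge2$ variables generated by a structural causal model (SCM)

$$X_i:=F_i(X_{\mathrm{PA}_i},U_{\mathrm{HP}_i},S_i),\qquad i\in[d]. \tag{1}$$

Here $\mathrm{PA}_i$ indexes the observed parents and $\mathrm{HP}_i$ the hidden parents. The confounders $U_1,\dots,U_h$ are real-valued, have no parents, and have at least two children each. The graph $\mathcal G$ on $(X,U)$ is acyclic. Each $F_i$ is smooth and is a diffeomorphism of $\mathbb R$ in its last argument.

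Put $Z=(S,U)$ and $m=d+h$. Solving (1) gives an ICA model

$$X=f(Z),\qquad f:\mathbb R^m\to\mathbb R^d\ \text{smooth},\qquad Z\sim q(z)=w(z)\prod_{j=1}^m q_j(z_j), \tag{2}$$

where $w$ is smooth and positive. Independent sources correspond to $w=1$. A general $w$ allows smooth dependence. In particular, it covers selection of the sample with any smooth positive probability depending on $(X,U)$.

**Notational remarks.** Smooth means $C^\infty$, and $\mathrm i=\sqrt{-1}$. We write $O(\tau^{-\infty})$ for a quantity that is $O(\tau^{-n})$ for every $n$. A node counts among its own ancestors and descendants. The *family* $\mathrm{Fa}_i$ consists of $X_i$ and all its parents, observed or hidden. Hats denote an alternative model.

At a point $z$, let $B$, $\Lambda$ and $\Delta$ be the matrices of partial derivatives of the $F_i$ in $x$, $u$ and $s$. Then $\Delta$ is diagonal and invertible, and

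$$J_f(z)=(I-B)^{-1}[\Delta,\ \Lambda]. \tag{3}$$

**Definition 1 (Faithfulness).** A *matching* of a square submatrix of $M=[I-B,\,-\Lambda]$ assigns to each of its rows $i$ a different one of its columns, lying in $\mathrm{Fa}_i$. The model is *faithful at $z$* if every square submatrix that has a matching is nonsingular.

In words, a minor vanishes only when the graph forces it to.

### 2.2 Singular points, environments and identifiability

Let $t_\pm^{\alpha-1}$ equal $|t|^{\alpha-1}$ when $\pm t>0$, and zero otherwise.

**Definition 2 (Algebraic singularities).** A density $p$ on $\mathbb R$ has *algebraic singularities* if it is smooth outside a finite nonempty set $K$, and near each $c\in K$,

$$p(c+t)=b_0(t)+b_+(t)\,t_+^{\alpha-1}+b_-(t)\,t_-^{\alpha-1},\qquad b_+(0)e^{-\mathrm i\pi\alpha/2}+b_-(0)e^{\mathrm i\pi\alpha/2}\neq0, \tag{4}$$

for an exponent $\alpha>0$ and smooth real functions $b_0,b_\pm$, all depending on $c$.

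For integer $\alpha$, the inequality says that the derivative of order $\alpha-1$ jumps. For other $\alpha$, it says that $b_\pm(0)$ are not both zero. Examples are the Laplace density ($\alpha=2$), the exponential, uniform and truncated Gaussian densities ($\alpha=1$), and all gamma and beta densities.

An *auxiliary environment* keeps $f$ and changes $q$. This is the invariance principle.

**Definition 3 (Identifiability).** The graph is identifiable in a class of models if any two members with the same law of $X$ in each available environment have the same graph, up to relabeling the confounders.

> **Problem definition.** When is a confounded nonlinear causal model identifiable, and how many environments does it take?

## 3 Theory

The first three assumptions concern (2) and do not require a causal structure.

**Assumption 1 (Non-smooth sources).** Each $q_j$ has algebraic singularities, with singular set $K_j$.

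Let $\mathcal Z$ be the product of the smallest closed intervals containing the supports of the $q_j$. Coordinate $j$ is *pinned* at $z$ if $z_j\in K_j$, and *free* otherwise. A *corner* is a point at which every coordinate is pinned. Define

$$N(z)=\{\xi\in\mathbb R^d:\ \xi\cdot\partial_jf(z)=0\text{ for every free }j\}.$$

**Assumption 2 (Tails).** One of the following holds.

- (a) The map $f$ is proper on $\mathcal Z$.
- (b) The map $f$ is semialgebraic, $Z$ has moments of all orders, and $w$, the $q_j$ and all their derivatives grow at most polynomially at infinity.

**Assumption 3 (No spurious corners).** Distinct corners have distinct images, and no column of $J_f$ vanishes at a corner. For every $x$, the union $N_x$ of the spaces $N(z)$ over the non-corners $z\in\mathcal Z\cap f^{-1}(x)$ is Lebesgue null.

**Assumption 4 (Faithfulness).** The SCM is faithful at every corner.

**Discussion of Assumptions 1–4.** Assumption 1 is the substantive one. Assumption 2(a) holds for *every* SCM (1) with bounded confounders, because $s$ is a continuous function of $(x,u)$. Option (b) allows unbounded confounders, for example with polynomial mechanisms. Assumption 3 prevents other points from imitating a corner, where $N(z)=\mathbb R^d$. It is automatic when $h=0$. In general, Assumptions 3 and 4 exclude only coincidences, in the following sense.

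**Proposition 1 (Genericity).** *Take any SCM (1) satisfying Assumption 1, and replace its mechanisms by*

$$F_i\big(x_{\mathrm{PA}_i},u_{\mathrm{HP}_i},\ s_i+P_i(x_{\mathrm{PA}_i},u_{\mathrm{HP}_i})\big),$$

*where the $P_i$ are polynomials of degree at most $2m-1$. For Lebesgue-almost every choice of their coefficients, Assumptions 3 and 4 hold.*

The proof is in Appendix C.5.

### 3.1 Identifiability of the Jacobian from high frequencies

Fix a smooth compactly supported $\chi$ equal to one near the origin. For $x\in\mathbb R^d$ and a smooth real function $\Psi$ with $\Psi(x)=0$, define

$$T(x,\Psi,\tau)=\mathbb E\Big[\chi\big(\tau^{1/10}(X-x)\big)\,e^{-\mathrm i\tau\Psi(X)}\Big]. \tag{5}$$

This depends only on the law of $X$. For affine $\Psi$, it is a windowed characteristic function.

At a corner $c$, write $a_j=\partial_jf(c)$. Let $\alpha_j$ be the exponent of $q_j$ at $c_j$, and put $|\alpha|=\sum_j\alpha_j$.

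**Lemma 1.** *Let Assumptions 1–3 hold and fix $x$. For almost every $\xi$, and every $\Psi$ with $\nabla\Psi(x)=\xi$, the following hold as $\tau\to\infty$. If $x$ is not the image of a corner, then $T=O(\tau^{-\infty})$. If $x=f(c)$ for a corner $c$, then*

$$\tau^{|\alpha|}\,|T(x,\Psi,\tau)|\longrightarrow C\prod_{j=1}^m|a_j\cdot\xi|^{-\alpha_j}, \tag{6}$$

*where $C>0$ does not depend on $\Psi$.*

The proof is in Appendix C.1. Each source contributes its own factor to (6), however many sources there are.

**Theorem 1 (Nonlinear overcomplete ICA).** *Let two models (2), possibly with different numbers of sources, satisfy Assumptions 1–3 and give the same law of $X$. Then there is a bijection $c\mapsto\hat c$ between their corners such that $f(c)=\hat f(\hat c)$ and, for every line $L$ through the origin,*

$$\sum_{j:\,a_j\in L}\alpha_j=\sum_{j:\,\hat a_j\in L}\hat\alpha_j .$$

*If neither Jacobian has two parallel columns, then $m=\hat m$, and $J_f(c)$ and $J_{\hat f}(\hat c)$ agree up to permutation and scaling of their columns.*

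*Proof.* By Lemma 1, a point is not the image of a corner exactly when $T=O(\tau^{-\infty})$ there for almost every $\xi$. So the two models have the same corner images, and Assumption 3 gives the bijection.

At a common image, the decay rates and the limits in (6) must agree. Hence

$$C\prod_j|a_j\cdot\xi|^{-\alpha_j}=\hat C\prod_j|\hat a_j\cdot\xi|^{-\hat\alpha_j}$$

for almost every $\xi$, and by continuity off the hyperplanes $a_j^\perp$ and $\hat a_j^\perp$. Let $\xi$ approach, transversally, a point of $L^\perp$ that lies on none of the other hyperplanes. The orders of growth of the two sides are the two sums in the statement. Since all exponents are positive, the two sets of column lines coincide. ∎

**Transfer from linear models.** Linear non-Gaussian causal discovery starts from a mixing matrix known up to permutation and scaling. Theorem 1 supplies this input for the linearization of a nonlinear model. Under its hypotheses, criteria based on that matrix therefore also apply to nonlinear models with feedback, measurement error, or edges among hidden variables (Lacerda et al., 2008; Yang et al., 2022; Adams et al., 2021; Dai et al., 2026).

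### 3.2 Identifiability of the graph from one distribution

**Theorem 2.** *In the class of SCMs (1) satisfying Assumptions 1–4, the law of $X$ in a single environment identifies $\mathcal G$. That is, it determines the edges among observed variables, the number of confounders, and their sets of children.*

*Proof sketch (full proof in Appendix C.2).* By faithfulness, the columns of $J_f(c)$ are pairwise non-parallel, so Theorem 1 recovers them. Their supports give the ancestral relations. Now consider the linear relations that express $X_i$ through its ancestors and the sources in the linearized model. The sparsest ones together involve exactly the family of $X_i$ and certain noise terms. A counting step separates those noise terms from the confounders. ∎

The theorem allows a cause and its direct effect to share confounders. It needs no instruments or proxies, and $h$ may exceed $d$.

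### 3.3 Identifiability of causal effects with the invariance principle

One distribution need not identify the strength of an edge, even in linear models (Hoyer et al., 2008). Let $U$ and $S_1$ be uniform on $[0,1]$ and $[0,2]$, let $S_2$ be Laplace, and set

$$X_1=U+S_1,\qquad X_2=X_1+U+S_2=2X_1-S_1+S_2 .$$

Exchanging the roles of $U$ and $S_1$ changes the effect from 1 to 2. Both models satisfy Assumptions 1–4. An environment that shifts the noise terms tells them apart.

**Assumption 5 (Noise shift).** There is an auxiliary environment, satisfying Assumption 2, with source density $\rho(s)\,q(s,u)$. The function $\rho$ is smooth and positive, and $\partial_i\rho\ne0$ at every corner for all $i\in[d]$.

For independent sources, this covers any exponential tilt of all the noise terms. It also covers rescaled gamma noise, including the shapes on which the algorithm of Montagna (2026) is reported to fail.

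For a corner $c=(s^c,u^c)$, define

$$F_i^c(x_{\mathrm{PA}_i})=F_i\big(x_{\mathrm{PA}_i},u^c_{\mathrm{HP}_i},s_i^c\big).$$

These functions give the outcome of every intervention on observed variables for the unit $Z=c$.

**Theorem 3.** *Let two SCMs satisfy Assumptions 1–5 and agree in both environments. For corresponding corners and every $i$, the functions $F_i^c$ and $\hat F_i^{\hat c}$ have the same Taylor series at $f(c)$. If they are real analytic, they coincide everywhere.*

The proof is in Appendix C.3. In particular, if $F_i=\mu_i(x_{\mathrm{PA}_i})+\nu_i(u,s_i)$ with $\mu_i$ analytic, the entire causal function $\mu_i$ is identified up to a constant.

### 3.4 Non-identifiability with Gaussian noise

Additional rescaled environments cannot replace Assumption 1.

**Theorem 4.** *Fix any finite set of vectors $\lambda^e\in(0,\infty)^3$. In environment $e$, let $(S_1,S_2,U)$ be independent centered Gaussians with standard deviations $\lambda^e$. There are three SCMs (1), faithful at the mean, that give the same law of $(X_1,X_2)$ in every environment. In all three, $U$ is a parent of both variables. One has the edge $X_1\to X_2$, one has $X_2\to X_1$, and one has neither. The same is true if $U$ is uniform on $[-1,1]$ in every environment.*

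The proof is in Appendix C.4. Thus the obstruction found by Montagna (2026) belongs to the model class, and no other proof technique can remove it.

## 4 A worked example

Let $S_1,S_2$ be standard Laplace and $U$ uniform on $[0,1]$, all independent, and set

$$X_1=U+S_1,\qquad X_2=\sin X_1+U(1+X_1^2)+e^{UX_1}S_2 .$$

The observed law has full support. The corners have $s=0$ and $u\in\{0,1\}$. Their images are distinct, and the model is faithful at both.

To check the rest of Assumption 3, note that no column of $J_f$ ever vanishes, and that each fiber has at most three points where $S_1$ or $U$ is pinned. At all other points the free columns span $\mathbb R^2$. So $N_x$ lies in a union of three lines.

At $x=0$, formula (6) reads

$$\tau^5|T|\longrightarrow\frac1{(\xi_1+\xi_2)^2\ \xi_2^2\ |\xi_1+2\xi_2|}.$$

The factors reveal the columns $(1,1)$, $(0,1)$ and $(1,2)$. There are three, so one confounder is present. Some source moves $X_2$ alone and none moves $X_1$ alone, so $X_1\to X_2$.

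Now tilt the noise by $e^{\theta_1s_1+\theta_2s_2}$, with $0<|\theta_i|<1$. Up to a constant, this multiplies $T$ by

$$1+\frac{2}{\mathrm i\tau}\Big(\frac{\theta_1}{\xi_1+\xi_2}+\frac{\theta_2}{\xi_2}\Big)+O(\tau^{-2}).$$

There is no pole at $\xi_1+2\xi_2=0$, so $(1,2)$ belongs to the confounder and the causal slope at the origin is 1. By Theorem 3, the whole Taylor series of $\sin$ is identified.

## 5 Conclusion

Under hidden confounding, the number of environments needed depends on the regularity of the sources. With Gaussian noise, no finite number of rescalings suffices. With algebraic singularities, one distribution generically identifies the graph, and a second identifies the mechanisms at the corners. Efficient estimation remains open, as does the case where only some sources are non-smooth.

## References

- Adams, J., Hansen, N. R., Zhang, K. (2021). Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.
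- Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., Vincent, P. (2024). On the identifiability of quantized factors. *CLeaR*.
- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Brion, M. (1988). Points entiers dans les polyèdres convexes. *Ann. Sci. École Norm. Sup.* 21.
- Dai, H., Albrecht, I., Spirtes, P., Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
- Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.
- Eriksson, J., Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters* 11.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Hoyer, P., Shimizu, S., Kerminen, A., Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49.
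- Jalaldoust, K., Salehkaleybar, S., Kiyavash, N. (2025). Multi-domain causal discovery in bijective causal models. *CLeaR*.
- Lacerda, G., Spirtes, P., Ramsey, J., Hoyer, P. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.
- Maeda, T. N., Shimizu, S. (2021). Causal additive models with unobserved variables. *UAI*.
- Manring, I., Huang, K. (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
- Montagna, F. (2026). On the identifiability of causal graphs with the invariance principle. *ICLR*. arXiv:2510.13583.
- Montagna, F., Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- Rothenhäusler, D., Heinze, C., Peters, J., Meinshausen, N. (2015). BACKSHIFT: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.
- Salehkaleybar, S., Ghassami, A., Kiyavash, N., Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR* 21.
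- Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Xu, D., Hyvärinen, A., Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
- Yang, Y., Ghassami, A., Nafea, M., Kiyavash, N., Zhang, K., Shpitser, I. (2022). Causal discovery in linear latent variable models subject to measurement error. *NeurIPS*.

## A Limitations

**Theory.** Every source, confounders included, must have a singularity, while the mechanisms must be smooth. Competing models are held to the same assumptions. We prove genericity of Assumption 3 only for models of the form (1). Theorem 3 concerns corner values of the sources and does not identify a nonseparable mechanism at other values.

**Estimation.** Our results are about population distributions, and we report no experiments. At a known corner image, the empirical version of (5) with $n$ samples estimates the limit in (6) with error $O_P(\tau^{|\alpha|}n^{-1/2}+\tau^{-1})$. The resulting rate $n^{-1/(2|\alpha|+2)}$ is slow when there are many sources.

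## B Related works

**Multiple environments.** Jalaldoust et al. (2025), Montagna (2026), and Montagna and Locatello (2026) allow arbitrary invertible mechanisms but no confounders. Rothenhäusler et al. (2015) and Xu et al. (2026) allow confounders in linear models.

**ICA and confounded causal discovery.** Theorem 1 is a nonlinear counterpart of the identifiability of an overcomplete mixing matrix (Eriksson and Koivunen, 2004). The passage from that matrix to the graph is known for linear models, and the use of sparsest representations for this purpose is due to Yang et al. (2022); see also Adams et al. (2021). Appendix C.2 proves the version we need. Maeda and Shimizu (2021) treat nonlinear confounded models with additive mechanisms, and leave confounded pairs unoriented.

**Singularities.** Barin-Pacela et al. (2024) and Manring and Huang (2026) use the fact that an invertible mixing carries each singular hyperplane of the source density to a singular hypersurface of the data. This fails when $m>d$, since the image of a hyperplane can then be open. The analytic tools we use instead are classical: endpoint asymptotics (Erdélyi, 1956), and integration by parts and deformation of the phase (Hörmander, 1983, §7.7). The product in (6) is akin to the contribution of a vertex to the Fourier transform of a polytope (Brion, 1988).

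## C Proofs of the theoretical results

### C.1 Proof of Lemma 1

We prove a complete expansion, which Theorem 3 will need. Take $\xi\notin N_x$. If $x=f(c)$ for a corner $c$, also require $\ell_j:=a_j\cdot\xi\ne0$ for all $j$. This excludes a null set of $\xi$.

Put $\phi=\Psi\circ f$. In the corner case, write

$$\phi(c+v)=\ell\cdot v+r(v),\qquad r(v)=O(|v|^2).$$

With principal powers, and $b_{j,\pm}$ as in (4), set

$$E(v)=w(c+v)\prod_j\Gamma(\alpha_j)\Big[b_{j,+}(v_j)(\mathrm i\ell_j)^{-\alpha_j}+b_{j,-}(v_j)(-\mathrm i\ell_j)^{-\alpha_j}\Big].$$

By (4), $|E(0)|=C\prod_j|\ell_j|^{-\alpha_j}$ with $C>0$ independent of $\Psi$. The function $E/E(0)$ depends on $\Psi$ only through the signs of the $\ell_j$.

Define a linear map on formal power series by

$$\mathcal L[v^\gamma]=\prod_j\frac{\Gamma(\alpha_j+\gamma_j)}{\Gamma(\alpha_j)}\,(\mathrm i\tau\ell_j)^{-\gamma_j}.$$

We claim the asymptotic expansion

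$$T\sim\tau^{-|\alpha|}\,\mathcal L\big[E\,e^{-\mathrm i\tau r}\big]=:\tau^{-|\alpha|}E(0)\Big(1+\sum_{n\ge1}R_n\tau^{-n}\Big). \tag{7}$$

Here $E$, $r$ and the exponential are expanded in Taylor series. A monomial of $r$ of degree $p\ge2$ contributes $\tau^{1-p}$, so each $R_n$ is a finite sum. Formula (6) follows from (7).

**Step 1: only the corner contributes.** In the corner case, let $\zeta$ be a smooth cutoff equal to one near $c$. Choose its support so small that no $\partial_j\phi$ vanishes there, (4) is valid there, and it meets no singular hyperplane other than those through $c$. In the other case, let $\zeta=0$. Put $\delta=1/10$ and

$$g_\tau=\chi\big(\tau^\delta(f-x)\big)-\zeta .$$

We show that

$$\int g_\tau\,e^{-\mathrm i\tau\phi}q\,dz=O(\tau^{-\infty}). \tag{8}$$

Under Assumption 2(a), the integrand is supported in a fixed compact set for $\tau\ge1$. Under 2(b), multiply $g_\tau$ by a smooth cutoff at radius $\tau^\varepsilon$, for a small $\varepsilon>0$. The moment condition makes the error $O(\tau^{-\infty})$.

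In case (b) we use the following fact: a continuous semialgebraic function on a closed semialgebraic set grows at most polynomially (Bochnak et al., 1998, Proposition 2.6.2). It applies to every derivative of $f$. Below, $\kappa$ and $N$ denote positive constants that may change, with $N$ independent of $\varepsilon$.

Define

$$\pi_j(t)=\prod_{t'\in K_j}(t-t'),\qquad D_j=\pi_j(z_j)\,\partial_j,\qquad \Omega=\sum_j(D_j\phi)^2 .$$

We claim that $\Omega\ge\kappa\tau^{-2\delta}$ on the support of the integrand, for large $\tau$.

On the support of $\zeta$ we have $\Omega\ge\kappa|z-c|^2$, while $g_\tau=0$ for $|z-c|\le\kappa\tau^{-\delta}$. The claim follows there.

Elsewhere on the support of the integrand, $|f(z)-x|=O(\tau^{-\delta})$. Consider

$$H(z)=|f(z)-x|^2+\sum_j\big(\pi_j(z_j)\,\xi\cdot\partial_jf(z)\big)^2 .$$

Since $\xi\notin N_x$ and corners have distinct images, $H$ has no zero in $\mathcal Z$ other than $c$. Outside a small ball around $c$, we therefore have $H\ge\kappa(1+|z|)^{-N}$ on $\mathcal Z$. This follows from properness in case (a), and from polynomial growth of $1/H$ in case (b). Moreover,

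$$D_j\phi=\pi_j(z_j)\,\xi\cdot\partial_jf+O(\tau^{-\delta+N\varepsilon}).$$

For small $\varepsilon$, these bounds give $\Omega\ge\kappa\tau^{-N\varepsilon}\ge\kappa\tau^{-2\delta}$, which proves the claim.

The vector field $V=\Omega^{-1}\sum_j(D_j\phi)D_j$ satisfies $V\phi=1$. By (4), every $D^\gamma q$ is locally integrable, and $\pi_jD^\gamma q\to0$ as $z_j$ approaches $K_j$. We may thus integrate by parts $n$ times along $V$, with no boundary terms.

This gains a factor $\tau^{-n}$. It costs at most $\Omega^{-2n}=O(\tau^{4n\delta})$, a factor $O(\tau^{n\delta})$ from differentiating the window, and a factor $O(\tau^{N_n\varepsilon})$ from polynomial growth. The integral is therefore $O(\tau^{-n/2+N_n\varepsilon})$, with $N_n$ independent of $\varepsilon$. Choosing first $n$ and then $\varepsilon$ proves (8). This settles the non-corner case.

**Step 2: an estimate at the corner.** It remains to expand $\int\zeta e^{-\mathrm i\tau\phi}q$. Insert (4) for each $q_j$. A term containing some $b_{j,0}$ is smooth in $v_j$, and $\partial_j\phi\neq0$. Integration by parts in $v_j$ makes such a term $O(\tau^{-\infty})$.

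The other terms have the form $J_1(g)$, where $\mathcal O$ is an orthant, $g$ is smooth with small support, and

$$J_t(g)=\int_{\mathcal O}g(v)\,e^{-\mathrm i\tau(\ell\cdot v+t\,r(v))}\prod_j|v_j|^{\alpha_j-1}\,dv .$$

We use two facts in one variable. Let $a>0$, let $N>a$ be an integer, and let $\psi$ be smooth and supported in a fixed compact set. Then

$$\Big|\int_0^\infty y^{a-1}\psi(y)e^{-\mathrm i\omega y}dy\Big|\le C\|\psi\|_{C^N}|\omega|^{-a}\qquad(|\omega|\ge1). \tag{9}$$

To see this, cut smoothly at $y\approx1/|\omega|$ and integrate the outer part by parts $N$ times. If also $\psi=1$ near zero, then (Erdélyi, 1956, §2.8)

$$\int_0^\infty y^{a-1}\psi(y)e^{-\mathrm i\omega y}dy=\Gamma(a)(\mathrm i\omega)^{-a}+O(|\omega|^{-\infty}). \tag{10}$$

We claim that

$$g=O(|v|^n)\quad\Longrightarrow\quad J_t(g)=O(\tau^{-|\alpha|-n})\ \text{ uniformly in }t\in[0,1]. \tag{11}$$

Write $r=\sum_jv_jr_j$ with $r_j$ smooth and $r_j(0)=0$. If the support of $\zeta$ is small enough, then

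$$y_j=v_j\big(1+t\,r_j(v)/\ell_j\big)$$

is a change of variables on it, depending smoothly on $t$. It preserves each orthant, each ratio $|v_j|/|y_j|$ is smooth and positive, and the phase becomes $\ell\cdot y$. The new amplitude vanishes to order $n$. It is therefore a sum of terms $y^\gamma g_\gamma(y)$ with $|\gamma|=n$ and $g_\gamma$ smooth and compactly supported. Applying (9) in each variable proves (11).

**Step 3: the expansion.** Taylor's formula in $t$, with (11) applied to $gr^n$, gives

$$J_1(g)=\sum_{p<n}\frac{(-\mathrm i\tau)^p}{p!}J_0(gr^p)+O(\tau^{-|\alpha|-n}).$$

By (11), we may replace each $gr^p$ by a high-order Taylor polynomial times a product cutoff. The integral of each monomial then factorizes. By (10), the factor $(v_j)_\pm^{\alpha_j-1}v_j^{\gamma_j}$ contributes

$$\Gamma(\alpha_j+\gamma_j)\,(\pm\mathrm i\tau\ell_j)^{-\alpha_j}(\mathrm i\tau\ell_j)^{-\gamma_j}.$$

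Summing over the orthants gives (7). ∎

### C.2 Proof of Theorem 2

Fix a corner $c$ and let $A=J_f(c)$.

**Step 1: the columns.** The columns of $(I-B)A=[\Delta,\Lambda]$ are pairwise non-parallel. Indeed, by faithfulness each column of $\Lambda$ has at least two nonzero entries, and any two such columns contain a $2\times2$ submatrix with a matching. The same holds in any competing model. By Theorem 1, it suffices to recover $\mathcal G$ from $A$ known up to permutation and scaling of its columns.

**Step 2: ancestors.** The support of a column of $A$ is the set of observed descendants of its source. Entries at non-descendants clearly vanish. By Cramer's rule, the entry at a descendant $X_i$ is a nonzero multiple of a minor of $M$:

- for $S_j$, the minor of $I-B$ without row $j$ and column $i$;
- for $U_k$, the determinant of $I-B$ with column $i$ replaced by column $k$ of $\Lambda$.

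Take a directed path from $X_j$, respectively $U_k$, to $X_i$. Match the row of each node after the first to its predecessor on the path, and every other row to its own column. Faithfulness then makes the minor nonzero.

Hence the descendants of $X_i$ form the intersection of all column supports that contain $i$. The ancestral relations are identified.

**Step 3: sparsest relations.** A *relation* is a vector $(\xi,-A^\top\xi)$, with coordinates labeled by the observed variables and the sources. The supports of relations are identified up to relabeling the sources. Taking $\xi$ to be row $j$ of $I-B$ gives a relation $\mathsf r_j$ with support $\mathrm{Fa}_j\cup\{S_j\}$. These $d$ relations form a basis.

Call a relation *admissible for $i$* if it involves $X_i$, and every observed variable it involves is an ancestor of $X_i$. Write such a relation as $\mathsf r=\sum_{j\in J}\eta_j\mathsf r_j$ with all $\eta_j\ne0$. If $j\in J$ has no child in $J$, then $\mathsf r$ involves $X_j$. Hence all members of $J$ are ancestors of $i$. Since $\mathsf r$ involves $X_i$, we also have $i\in J$.

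Let $\mathrm{Fa}_J=\bigcup_{j\in J}\mathrm{Fa}_j$, and let $Y\subseteq\mathrm{Fa}_J$ be the set of its coordinates at which $\mathsf r$ vanishes. We claim that $|Y|\le|J|-1$.

Suppose not. For $Y'\subseteq Y$, let $J(Y')$ be the set of $j\in J$ whose family meets $Y'$. Choose a minimal nonempty $Y'$ with $|J(Y')|\le|Y'|$. Every element of $Y$ lies in some family, so minimality forces equality. By Hall's theorem, the submatrix of $M$ with rows $J(Y')$ and columns $Y'$ has a matching. It is therefore nonsingular. But the nonzero vector $\eta_{J(Y')}$ lies in its left kernel, a contradiction.

Consequently,

$$|\operatorname{supp}\mathsf r|=|J|+|\mathrm{Fa}_J|-|Y|\ \ge\ |\mathrm{Fa}_J|+1\ \ge\ |\mathrm{Fa}_i|+1 .$$

The relation $\mathsf r_i$ attains this bound. So a sparsest admissible relation has $\mathrm{Fa}_j\subseteq\mathrm{Fa}_i$ for all $j\in J$. Conversely, if $j\ne i$ and $\mathrm{Fa}_j\subseteq\mathrm{Fa}_i$, then $\mathsf r_i+B_{ij}\mathsf r_j$ eliminates $X_j$, attains the bound, and involves $S_j$.

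The union of the supports of the sparsest admissible relations is thus

$$W_i=\mathrm{Fa}_i\cup\{S_j:\mathrm{Fa}_j\subseteq\mathrm{Fa}_i\}.$$

Its observed part identifies $\mathrm{PA}_i$.

**Step 4: confounders.** We have $\mathrm{Fa}_j\subseteq\mathrm{Fa}_i$ if and only if $W_j\subseteq W_i$. To each source attach the set of indices $i$ for which $W_i$ contains it. For $U_k$, this is its set of children. For $S_j$, it is the identified set $\{i:W_j\subseteq W_i\}$. Removing these $d$ known sets from the multiset of all $m$ attached sets leaves exactly the sets of children of the confounders. ∎

### C.3 Proof of Theorem 3

By Theorem 2 the graphs agree. Let $x^*=f(c)=\hat f(\hat c)$.

**Step 1: first derivatives.** The auxiliary environment multiplies $E$ in (7) by $\rho$. If $T'$ denotes its transform, then

$$\frac{T'}{T}=\rho(s^c)+\frac1{\mathrm i\tau}\sum_{j=1}^d\frac{\alpha_j\,\partial_j\rho(s^c)}{a_j\cdot\xi}+O(\tau^{-2}).$$

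The columns are pairwise non-parallel and the numerators are nonzero. So the poles of the identified coefficient of $\tau^{-1}$ give exactly the columns of the noise terms. The column of $S_j$ is the one among them whose support is the descendant set of $X_j$. Normalizing its $j$th entry to one recovers column $j$ of $(I-B)^{-1}$. Thus $B=\hat B$, and $F_i^c$ and $\hat F_i^{\hat c}$ agree to first order at $x^*$.

**Step 2: a curved phase.** Suppose that the Taylor series of $\hat F_i^{\hat c}-F_i^c$ has a first nonzero homogeneous term $Q$, of degree $k\ge2$. Put

$$y(x)=x_i-F_i^c(x_{\mathrm{PA}_i}),\qquad \beta=\nabla y(x^*),\qquad \Psi(x)=y(x)+\varepsilon\,\eta\cdot(x-x^*).$$

For almost every $\eta$ and almost every $\varepsilon>0$, expansion (7) holds in both models. Uniqueness of asymptotic expansions gives $R_{k-1}=\hat R_{k-1}$. We compare the two as $\varepsilon\to0$, for a fixed $\eta$ orthogonal to no column.

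The vector $\beta$ is row $i$ of $I-B$. In either model, call source $j$ *tangent* if $\beta\cdot a_j=0$. By (3) and faithfulness, the non-tangent sources are $S_i$ and the hidden parents of $X_i$. For a tangent source, $\ell_j=\varepsilon\,a_j\cdot\eta$. The other $\ell_j$ stay away from zero. All signs are eventually constant, so $E/E(0)$ is eventually independent of $\varepsilon$.

Write $r=r^{(0)}+\varepsilon r^{(1)}$, where $r^{(0)}$ is the nonlinear part of $y\circ f$. In (7), a monomial of degree $p$ contributes the following.

| Origin of the monomial | Power of $1/\tau$ | Power of $1/\varepsilon$ |
|---|---|---|
| $E/E(0)$ | $p$ | at most $p$ |
| $\varepsilon r^{(1)}$ | $p-1$ | at most $p-1$ |
| $r^{(0)}$, with a non-tangent variable | $p-1$ | at most $p-1$ |
| $r^{(0)}$, tangent variables only | $p-1$ | $p$ |

In the first model, $y\circ f$ vanishes when the non-tangent sources take their corner values. The last row does not occur, so $\varepsilon^kR_{k-1}\to0$.

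In the second model, the same restriction of $y\circ\hat f$ equals $Q(\sum_j\hat a_jv_j)+O(|v|^{k+1})$. From here on, sums and products run over its tangent sources. Monomials in the last row have degree at least $k$. They therefore enter $\hat R_{k-1}$ only alone, and only with degree exactly $k$. Write $Q(\sum_j\hat a_jv_j)=\sum_\gamma Q_\gamma v^\gamma$. Then $\varepsilon^k\hat R_{k-1}\to0$ forces

$$\sum_\gamma Q_\gamma\prod_j\Gamma(\hat\alpha_j+\gamma_j)\,(\hat a_j\cdot\eta)^{-\gamma_j}=0\quad\text{for almost every }\eta. \tag{12}$$

**Step 3: no cancellation.** Restrict $\eta$ to an open set on which the signs $\sigma_j$ of $\hat a_j\cdot\eta$ are constant. Let $\nu$ be the image of the measure $\prod_jt_j^{\hat\alpha_j-1}dt$ on the positive orthant under $t\mapsto\sum_j\sigma_jt_j\hat a_j$. Multiplying (12) by $\prod_j|\hat a_j\cdot\eta|^{-\hat\alpha_j}$ gives

$$\int Q(x)\,e^{-\eta\cdot x}\,d\nu(x)=0 .$$

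The integral converges absolutely on this open set. Uniqueness of Laplace transforms gives $Q\nu=0$, so $Q$ vanishes on the cone generated by the $\sigma_j\hat a_j$.

The columns of the noise terms $S_j$, $j\ne i$, are tangent and span $\beta^\perp$. The cone thus has nonempty interior in $\beta^\perp$, and $Q=0$ on $\beta^\perp$. Since $\beta_i=1$ and $Q$ does not depend on $x_i$, we get $Q=0$, a contradiction.

The Taylor series therefore agree. The analytic case follows from the identity theorem. ∎

### C.4 Proof of Theorem 4

We may assume that the $\lambda^e$ are distinct. Choose $a,b\ne0$ so that the numbers

$$\kappa_e=a^2(\lambda_1^e)^{-2}+b^2(\lambda_2^e)^{-2}+(\lambda_3^e)^{-2}$$

are distinct. The model without an edge is $X_1=aU+S_1$, $X_2=bU+S_2$.

The functions $e^{-\kappa_eu^2/2}$ are linearly independent on $(\frac14,\frac12)$. Hence there are smooth functions $\psi_{e'}$, compactly supported there, for which the matrix

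$$\Big(\int\psi_{e'}(u)\,e^{-\kappa_eu^2/2}du\Big)_{e,e'} \tag{13}$$

is invertible. Let $\psi$ be a smooth cutoff equal to one near zero. For $v\in\mathbb R$ and $y=(y_{e'})$, define

$$g(x,u;v,y)=x_2-bu+v\,\psi(u)+\sum_{e'}y_{e'}\psi_{e'}(u),$$

$$H_e(x,v,y)=\int\Big[\Phi\Big(\frac{g(x,u;v,y)}{\lambda_2^e}\Big)-\Phi\Big(\frac{x_2-bu}{\lambda_2^e}\Big)\Big]p^e(x_1,u)\,du .$$

Here $\Phi$ is the standard normal distribution function, and $p^e$ is the density of $(X_1,U)$ in environment $e$.

The map $H=(H_e)$ is smooth and $H(x,0,0)=0$. At the origin, $\partial H/\partial y$ is the matrix (13) with its rows multiplied by positive constants. The implicit function theorem gives a smooth solution $y(x,v)$ of $H=0$, for $x$ in a ball $\mathcal B$ around zero and small $v$, with $y(x,0)=0$.

Choose a smooth $\theta$, compactly supported in $\mathcal B$, with $\theta(x)=x_1$ near zero. For small $t\ne0$, put

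$$\tilde g(x,u)=g\big(x,u;\ t\theta(x),\ y(x,t\theta(x))\big),$$

extended by $x_2-bu$ for $x\notin\mathcal B$. The perturbation is compactly supported and tends to zero in $C^1$ as $t\to0$. So $\tilde g$ is an increasing diffeomorphism in $x_2$, and the equation $S_2=\tilde g(X,U)$ defines a new mechanism for $X_2$.

Its conditional distribution function given $(X_1,U)$ is $\Phi(\tilde g/\lambda_2^e)$. The equations $H_e=0$ therefore say that the law of $(X_1,X_2)$ is unchanged in every environment.

Near the mean, the new mechanism is $X_2=-tX_1+bU+S_2$. It has the edge $X_1\to X_2$, and it is faithful at the mean as long as $at\ne b$. Exchanging the two variables gives the third model.

For uniform $U$, drop $\lambda_3^e$ and the last term of $\kappa_e$. The rest of the proof is unchanged. ∎

### C.5 Proof of Proposition 1

Let $\theta$ collect the coefficients of the $P_i$. We use two elementary facts.

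- **Interpolation.** Polynomials of degree at most $2m-1$ take arbitrary values and gradients at $m$ distinct points $y^1,\dots,y^m$. To see this, use affine functions multiplied by $\prod_{n'\ne n}|y-y^{n'}|^2$.
- **Overdetermination.** Suppose that a smooth system on an open set has more equations than unknowns, and that its derivative in $\theta$ is surjective. Then it has no solution for almost every $\theta$. Indeed, its joint zero set is a manifold of dimension less than that of $\theta$, so it has null projection.

**Faithfulness.** Fix a corner $c$. Add to $P_i$ an affine function that vanishes at the corner's parent values. This preserves $f(c)$ and changes the edge coefficients in row $i$ of $M$ arbitrarily. So the map from $\theta$ to the edge coefficients is a submersion. A minor with a matching is a nonzero polynomial in these coefficients, because distinct matchings give distinct monomials. It therefore vanishes only for a null set of $\theta$. By (3), faithfulness also makes all columns of $J_f(c)$ nonzero.

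**Distinct images.** Corners with the same $u$ have distinct images, because $s\mapsto f(s,u)$ is injective. Suppose that corners $c,c'$ differ in $u_k$, and let $i$ be a child of $U_k$. Adding $t(u_k-u_k^{c'})$ to $P_i$ preserves $f(c')$ and moves $f_i(c)$ strictly monotonically in $t$. By Fubini's theorem, $f(c)=f(c')$ only for a null set of $\theta$.

**The spaces $N(z)$.** Write the perturbed equations as $s_i=G_i(x,u)$. Here $G_i$ is the unperturbed inverse mechanism minus $P_i$, so it depends only on the variables in $\mathrm{Fa}_i$. Every $\xi$ can be written uniquely as $\sum_i\eta_i\nabla_xG_i$. Implicit differentiation shows that $\xi\in N(z)$ if and only if

$$\eta_i=0\ \text{ for free }S_i,\qquad\sum_i\eta_i\,\partial_{u_k}G_i=0\ \text{ for free }U_k. \tag{14}$$

**Each $N(z)$ is a proper subspace.** Suppose that $N(z)=\mathbb R^d$ at a non-corner. By (14), every $S_i$ is pinned. Some number $h'\ge1$ of confounders are then free, and $\partial_{u_k}G_i=0$ for each free $U_k$ and each of its children $i$.

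Together with the conditions $G_i=s_i$ for the pinned values $s_i$, these are at least $d+2h'$ equations in $d+h'$ unknowns. By interpolation, the derivative in $\theta$ is surjective. There are finitely many choices of pinned coordinates and values. So this happens only for a null set of $\theta$.

**Finitely many of them cover $N_x$.** Suppose that, for some $x$, no finite subfamily of the spaces defining $N_x$ covers it. We can then choose non-corners $z^n=(s^n,u^n)$ in the fiber of $x$, and vectors

$$\xi^n\in N(z^n)\setminus\bigcup_{n'<n}N(z^{n'}).$$

Let $\eta^n$ be their coefficient vectors. Pass to a subsequence with three properties:

- the set of pinned coordinates and their values are constant;
- the support $J$ of $\eta^n$ is constant;
- each sequence $(u_k^n)_n$ is constant or injective.

Call $k$ *moving* in the injective case. Moving coordinates are free. Let $J_1$ be the set of $i\in J$ with a moving parent, and let $\mathcal M$ be the set of moving parents of $J_1$.

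If $J_1$ were empty, the gradients of the $G_i$, $i\in J$, would be the same at all the points $(x,u^n)$. Then (14) would give $\xi^2\in N(z^1)$, contrary to our choice. So $J_1$ is nonempty. For $n=1,\dots,m$ and fixed values $s_i\in K_i$, we have

$$G_i(x,u^n)=s_i\quad(i\in J_1),\qquad\sum_{i\in J_1}\eta_i^n\,\partial_{u_k}G_i(x,u^n)=0\quad(k\in\mathcal M).$$

These are $m(|J_1|+|\mathcal M|)$ equations. The shared unknowns are $x$ and the constant coordinates of $u$, fewer than $m$ in total. Each $n$ adds $|\mathcal M|+|J_1|-1$ unknowns, after normalizing one entry of $\eta^n_{J_1}$. The system is therefore overdetermined.

Consider it on the open set where all $\eta_i^n$, $i\in J_1$, are nonzero and each coordinate in $\mathcal M$ takes $m$ distinct values. There, each $P_i$ with $i\in J_1$ is evaluated at $m$ distinct points, and each $k\in\mathcal M$ has a child in $J_1$. Interpolation makes the derivative in $\theta$ surjective. Only finitely many such systems arise, so for almost every $\theta$ none has a solution.

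Thus, for almost every $\theta$ and simultaneously for all $x$, the set $N_x$ is a finite union of proper subspaces. In particular, it is null. ∎
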